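# Globally Quasimonotone Polynomial Variational Inequalities on Polyhedra: Solution Bounds and Polynomial-Time Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies variational inequalities on a rational polyhedron, possibly unbounded. The operator is a polynomial map with rational coefficients that is quasimonotone on all of $\mathbb R^n$. When the operator is given by its full list of coefficients, we prove that solvability of the dual (Minty) problem can be decided in polynomial time. If the dual problem is solvable, it has a solution whose norm is at most exponential in a polynomial of the input length. A point with natural residual at most $\varepsilon$ can then be computed in time polynomial in the input length and $\log(1/\varepsilon)$. For monotone operators and gradients, the logarithm of the solution bound is polynomial in the dimension, the degree and the coefficient length alone. This gives a polynomial-time algorithm for approximately minimizing a quasiconvex polynomial over a polyhedron.

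## 1. Introduction

Variational inequalities provide a common form for optimization, saddle point and complementarity problems. Let $\mathscr D\subset\mathbb R^n$ be nonempty, closed and convex, and let $\phi:\mathbb R^n\to\mathbb R^n$. The problem is to find $x\in\mathscr D$ such that
$$\langle\phi(x),y-x\rangle\ge0,\quad\forall y\in\mathscr D.\tag{1}$$
Its dual is to find $x\in\mathscr D$ such that
$$\langle\phi(y),y-x\rangle\ge0,\quad\forall y\in\mathscr D.\tag{2}$$
The solution sets are written $S(\phi,\mathscr D)$ and $S_d(\phi,\mathscr D)$. For continuous $\phi$ the second is contained in the first. The inclusion can be strict when $\phi$ is quasimonotone.

Projection methods descending from Korpelevich's [1] have been extended to quasimonotone problems under the hypothesis $S_d(\phi,\mathscr D)\neq\emptyset$; see [2–5]. Our starting point is the following theorem of Zhu and Yin.

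**Conclusion 1** ([4]). *Let $\phi$ be quasimonotone on a whole Hilbert space and Lipschitz on $\mathscr D$. Assume that $\phi(s)=0$ whenever $s_k\rightharpoonup s$ and $\liminf\|\phi(s_k)\|=0$. If $S_d(\phi,\mathscr D)$ is nonempty and contains all but finitely many zeros of $\phi$ in $\mathscr D$, then their self-adaptive extragradient method converges weakly to a solution of (1).*

Three questions remain. Which zeros lie outside $S_d(\phi,\mathscr D)$? How can one tell whether this set is nonempty? How far away can it be? The last answer is needed for a running time in terms of the data.

Anagnostides, Farina, Sandholm and Zhang [6] solve (1) approximately in polynomial time when $\phi$ is Lipschitz, (2) is solvable and $\mathscr D$ lies in a given ball. They also show that deciding solvability of (2) is coNP-complete in their general setting. On an unbounded polyhedron, all solutions can have doubly exponential norm, even for a quadratic operator that is monotone on $\mathscr D$ (Remark 15). The closest positive result known to us is due to Slot, Steurer and Wiedmer, who answered a question of Nesterov.

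**Conclusion 2** ([7]). *A convex polynomial with rational coefficients that is bounded below on a nonempty rational polyhedron has a minimizer there of singly exponential norm. Boundedness can be decided, and an $\varepsilon$-minimizer found, in polynomial time.*

We show that the whole-space quasimonotonicity in Conclusion 1 can replace both convexity and the existence of a potential. Let $\phi$ be a polynomial map of degree at most $d$ that is quasimonotone on $\mathbb R^n$, and let $\mathscr D$ be a polyhedron. Suppose that all coefficients are integers of absolute value at most $2^\tau$. Our main result, Theorem 10, states that a nonempty $S_d(\phi,\mathscr D)$ contains a point of norm at most
$$R=2^{\tau\kappa(2nd)^c},\qquad \kappa=\begin{cases}1,&\text{if $\phi$ is monotone on $\mathbb R^n$ or a gradient},\\[1mm] \binom{n+d}{d},&\text{otherwise},\end{cases}\tag{3}$$
where $c$ is an absolute constant. The binomial coefficient is the number of coefficients of one component of $\phi$.

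With all these coefficients listed, we decide solvability of (2) in polynomial time (Theorem 12). In the solvable case we solve (1) approximately in polynomial time (Theorem 13). Theorem 14 extends Conclusion 2 to quasiconvex polynomials. The first question has a short answer: for a nonzero operator of this class, an interior zero fails to solve (2) exactly when its order is even (Theorem 5).

The proof in [7] uses a strongly convex quadratic minorant. Ours uses the parity of the degree of $\phi$ along lines, together with the geometry of numbers. Several ingredients have precedents. Quasiconvex polynomials of odd degree were classified in [8], and recession directions of quasiconvex polynomials are studied in [9]. Positive multiples of affine maps appear in [10]. Our solvability criterion is related to [11, 12] and is proved by a form of facial reduction [13]. The use of extragradient cuts in the ellipsoid method comes from [6], and our particular cut is the search direction of [4].

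## 2. Notions and Lemmas

A map $\phi:\mathbb R^n\to\mathbb R^n$ is called

1. *monotone* if $\langle\phi(y)-\phi(x),y-x\rangle\ge0$ for all $x,y$;
2. *pseudomonotone* if $\langle\phi(x),y-x\rangle\ge0$ implies $\langle\phi(y),y-x\rangle\ge0$;
3. *quasimonotone* if $\langle\phi(x),y-x\rangle>0$ implies $\langle\phi(y),y-x\rangle\ge0$.

Monotonicity and quasimonotonicity are preserved by positive constant factors, pointwise limits and pullbacks $z\mapsto B^{\mathsf T}\phi(x_0+Bz)$. A differentiable function is quasiconvex exactly when its gradient is quasimonotone [14]. We write $proj$ for orthogonal projection and $\operatorname{rec}$ for the recession cone.

We often use the *grid principle*: a nonzero polynomial of degree at most $d$ is nonzero somewhere on any product of sets with $d+1$ elements each. Such a point can be found by fixing the variables one at a time.

Throughout this section, $\phi$ is a nonzero polynomial map that is quasimonotone on $\mathbb R^n$. Put
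$$\phi_u=\langle\phi,u\rangle,\qquad L=\{u:\phi_u\equiv0\},\qquad Z=S_d(\phi,\mathbb R^n).$$
The set $Z$ is closed and convex, and $Z+L=Z$.

Let $\deg_u\phi$ be the degree in $t$ of $\phi(y+tu)$, regarded as a polynomial in $(y,t)$, and let $h_u(y)$ be its leading coefficient. For a subspace $V$, put $\deg_V\phi=\max_{u\in V}\deg_u\phi$. This maximum is attained on a dense open subset of $V$. A particular line $t\mapsto y+tu$ is *odd* if $t\mapsto\phi(y+tu)$ has odd degree. The leading coefficient is then called the *leading vector* of the line.

**Lemma 3.** *Let $u\notin L$ and $M=\deg_u\phi$. Regard*
$$q(t)=\langle\phi(y+tu),y+tu-x\rangle\tag{4}$$
*as a polynomial in $(x,y,t)$, and let $\ell(x,y)t^r$ be its leading term in $t$. Exactly one of the following holds.*

- *(a) $M$ is odd, $r=M+1$, and $\ell=\langle h_u(y),u\rangle\ge0$.*
- *(b) $M$ is even, $r=M+1$, $\ell=\langle h_u(y),u\rangle$, and $\phi_u(x)\ell(x,y)\ge0$ for all $x,y$.*
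- *(c) $M$ is odd, $r=M$, $\langle h_u,u\rangle\equiv0$, $\nabla_x\ell=-h_u(y)$, and $\phi_u(x)\ell(x,y)\ge0$ for all $x,y$.*

*Proof.* If $\langle h_u,u\rangle\not\equiv0$, then $r=M+1$ and $\ell=\langle h_u(y),u\rangle$. Otherwise $r=M\ge1$ and $\nabla_x\ell=-h_u(y)$.

Let $|t|\to\infty$ with $t\phi_u(x)>0$. Eventually $\langle\phi(x),y+tu-x\rangle>0$, so $q(t)\ge0$. Hence
$$\phi_u(x)^r\ell(x,y)\ge0,\quad\forall x,y.$$
If $r$ is odd, this gives (b) or (c). If $r$ is even, then $\ell\ge0$ by density. Being affine in $x$, the function $\ell$ is then independent of $x$, which gives (a). ∎

In cases (b) and (c) we call $u$ *signed*. There is then a nonzero affine function $\ell_u$, constant along $u$, with $\phi_u\ell_u\ge0$. It is unique up to a positive factor, and any nonzero $\ell(\cdot,y)$ is such a function. By continuity, $\phi_u$ vanishes wherever $\ell_u$ does. We also note that
$$Z\ne\emptyset\ \Longrightarrow\ \phi_u\text{ takes both signs for every }u\notin L.\tag{5}$$
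Indeed, a nonzero $\phi_u$ of one sign falls under (b). For $x\in Z$ and suitable $y$, (4) would then be a nonnegative polynomial of odd degree.

A vector $u\in V$ is *flat in $V$* if $\phi_u$ changes sign on no line parallel to $V$. In particular, a signed $u\in V$ is flat in $V$ when $\ell_u$ is constant along $V$. The subspace $V$ is *flat* if it is spanned by vectors that are flat in $V$.

**Lemma 4.** *Let $V$ be a subspace.*

- *(i) A vector flat in $V$ is orthogonal to the leading vector of every odd line parallel to $V$.*
- *(ii) If $u\in V$ is not flat in $V$, then $\deg_u\phi$ is odd and $proj_Vh_u\not\equiv0$.*
- *(iii) If $V$ is flat, then $proj_V\phi=gT$, where $g\ge0$ is a nonzero polynomial and $T:\mathbb R^n\to V$ is affine. Both can be taken rational if $\phi$ and $V$ are rational.*
- *(iv) If $\deg_V\phi$ is even, then $V$ is flat and $T$ can be taken constant. In particular, if $\phi$ has even degree, it is a nonnegative polynomial times a fixed vector.*

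*Proof.* Part (i) holds because a polynomial of odd degree changes sign. For (ii), vectors in $L$ and vectors of type (b) are flat. If $u\notin L$ and $proj_Vh_u\equiv0$, then $u$ has type (c) and $\ell_u$ is constant along $V$, so $u$ is again flat.

For (iii) and (iv), take $g=1$ and $T=0$ if $V\subset L$. Otherwise put $M=\deg_V\phi$. The set $U=\{u\in V\setminus L:\deg_u\phi=M\}$ is dense in $V$.

If $M$ is even, all vectors of $U$ have type (b), so $V$ is flat. By density, $\phi_u(x)\phi_u(x')\ge0$ for all $u\in V$ and all $x,x'$. The values of $proj_V\phi$ therefore lie on one ray. This proves (iv), and (iii) for even $M$.

Let $M$ be odd and $V$ flat. By (i), all vectors of $U$ have type (c). Fix a rational $y$ with $h_u(y)\ne0$ for some $u\in U$. Write $u=\sum z_ib_i$ in a basis of $V$, and let $\ell(x,z)$ be the coefficient of $t^M$ in (4). It has degree one in $x$. Factor
$$\phi_u(x)=g_0(x)\theta(x,z),\qquad\theta(x,z)=\sum z_i\theta_i(x),$$
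where the $\theta_i$ have no common factor. By Lemma 3 and density, $g_0\theta\ell\ge0$.

For generic $x$, it follows that $\ell(x,\cdot)$ vanishes on the hyperplane $\theta(x,\cdot)=0$. Hence $\theta$ divides $\ell$ in $\mathbb R(x)[z]$, and by Gauss's lemma also in $\mathbb R[x,z]$. Write $\ell=\theta\ell_1$. Then
$$g_0\ell_1\ge0,\qquad\deg_x\theta+\deg_x\ell_1=1.$$
Choose a rational $z$ with $\lambda=\ell_1(\cdot,z)\not\equiv0$. Since $\lambda$ is affine and $g_0\lambda\ge0$, the quotient $g=g_0/\lambda$ is a nonnegative polynomial. Now $\phi_{b_i}=g\lambda\theta_i$, and each $\lambda\theta_i$ is affine. This defines $T$. All choices preserve rationality. ∎

The *order* of $\phi$ at $x$ is the degree of the first nonzero term of its Taylor expansion at $x$.

**Theorem 5.** *The set $Z$ consists exactly of the points where $\phi$ has odd order. There is a pseudomonotone map $G$ with $\phi=\|\phi\|G$ that vanishes on $Z$ and is continuous with $\|G\|=1$ off $Z$.*

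*For every nonempty closed convex set $\mathscr D$, we have $S(G,\mathscr D)=S_d(G,\mathscr D)$. This set is nonempty if $\mathscr D$ is compact, and it equals $S_d(\phi,\mathscr D)$ if $\mathscr D$ has interior points.*

*Proof.* Let $m$ be the order at $x_0$. The form $\Psi(v)=\lim_{t\downarrow0}t^{-m}\phi(x_0+tv)$ is quasimonotone.

Suppose $x_0\notin Z$. Then $\langle\phi(y),x_0-y\rangle>0$ for an open set of points $y$. For such $y$, we have $\langle\phi(x),x-y\rangle\ge0$ for all $x$ near $x_0$, and so $\langle\Psi(v),x_0-y\rangle\ge0$ for all $v$. If $m$ were odd, this would force $\Psi=0$. Thus $m$ is even.

Conversely, let $m$ be even. By Lemma 4(iv), $\Psi=pe$ with $p\ge0$ an even form and $\|e\|=1$. Take $v$ with $\langle e,v\rangle>0$ and $p(v)>0$. Such vectors are dense in a half-space, and
$$\langle\phi(x_0+tv),v\rangle>0\quad\text{for all small }t\ne0.\tag{6}$$
For small $t<0$, the point $y=x_0+tv$ satisfies $\langle\phi(y),x_0-y\rangle>0$. Hence $x_0\notin Z$. As above, every cluster point $e'$ of $\phi(x)/\|\phi(x)\|$ as $x\to x_0$ satisfies $\langle e',v\rangle\ge0$. Therefore $e'=e$.

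Set $G(x_0)=e$ at points of even order and $G=0$ on $Z$. Off $Z$, this is the continuous extension of $\phi/\|\phi\|$ from the dense set $\{\phi\ne0\}$.

Using (6) with $t>0$ gives $\langle\phi(x_0+v),v\rangle\ge0$. By density and continuity, $\langle G(x_0+v),v\rangle\ge0$ whenever $\langle e,v\rangle\ge0$. For $x_0\in Z$, the same inequality holds for all $v$. So $G$ is pseudomonotone.

The map $\min\{1,\operatorname{dist}(\cdot,Z)\}G$ is continuous and pseudomonotone, and has the same solution sets as $G$. Minty's lemma and the Hartman–Stampacchia theorem give the assertions about $S(G,\mathscr D)$. If $\mathscr D$ has interior points, then $\{\phi\ne0\}$ is dense in $\mathscr D$, so $S_d(G,\mathscr D)=S_d(\phi,\mathscr D)$. ∎

**Lemma 6.** *Let $v\notin L$, and suppose that $\langle G(y+tv),v\rangle\le0$ for all $t\ge0$. Then $v$ is signed and $\ell_v(y)\le0$. If $\ell_v(y)=0$, then $G(y+tv)\to-\nabla\ell_v/\|\nabla\ell_v\|$ as $t\to\infty$.*

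*Proof.* If $y+tv\in Z$ for arbitrarily large $t$, then $\phi_v\le0$ everywhere, contrary to (5). So every cluster point $e$ of $G(y+tv)$ is a unit vector.

Suppose $\phi_v(x+sv)>0$ for some $s$. For large $t$, pseudomonotonicity gives $\langle G(y+tv),y-x+(t-s)v\rangle\ge0$. Hence $\langle e,y-x\rangle\ge0$.

In case (a) of Lemma 3, such points $x$ are dense in $\mathbb R^n$, which is impossible. Thus $v$ is signed, and
$$\{\ell_v>0\}\subset\{x:\langle e,y-x\rangle\ge0\}.$$
The remaining assertions follow from this inclusion. ∎

We also use the following standard results.

**(F1)** The product of the successive minima of a lattice of rank $s\le n$ is at most $n^{s/2}$ times its covolume [15]. For a rational subspace $V$, let $\Delta(V)$ be the covolume of $V\cap\mathbb Z^n$. If $V'\subset V$ is rational, projecting this lattice orthogonally along $V'$ gives a lattice of covolume $\Delta(V)/\Delta(V')$. In particular, $\Delta(V\cap h^\perp)\le\|h\|\Delta(V)$ for nonzero $h\in\mathbb Z^n$.

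**(F2)** Given rational $\rho>\delta>0$, the central-cut ellipsoid method queries rational points $z$ and receives a nonzero rational vector $\xi(z)$ for each. It ends in oracle time polynomial in $n$ and the lengths of $\rho,\delta$. At the end, no ball of radius $\delta$ inside $B(0,\rho)$ lies in all the half-spaces $\{x:\langle\xi(z),x-z\rangle\le0\}$ [16, Theorem 3.2.1].

**(F3)** Suppose that a polyhedron can be described by rational inequalities of known polynomial length and has a polynomial-time exact separation routine. Then linear functions can be optimized over it exactly in polynomial time [16, Theorem 6.4.9].

**(F4)** Projections of rational points onto a rational polyhedron can be computed exactly in polynomial time [17].

## 3. Algorithms and Convergence Results

We work under three conditions.

- **(t1)** $\phi$ is quasimonotone on $\mathbb R^n$.
- **(t2)** $\phi$ is a polynomial map of degree at most $d$, where $d\ge1$, and $\mathscr D=\{x:\langle a_i,x\rangle\ge\beta_i,\ i=1,\dots,N\}$ is nonempty.
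- **(t3)** The coefficients of $\phi$, the entries of the $a_i$ and the numbers $\beta_i$ are integers of absolute value at most $2^\tau$, where $\tau\ge1$ is an integer.

Rational data reduce to this case by clearing denominators. Let $\kappa$ and $R$ be as in (3), with the integer $c$ supplied by Theorem 10.

**Algorithm 7.** Take a rational $\varepsilon\in(0,1]$. From the coefficients, compute an integer $\mu\ge1$ that bounds both $\|\phi\|$ and the Lipschitz constant of $\phi$ on $B(0,R+3)$. Put $\lambda=1/(2\mu)$ and $\delta=\lambda^2\varepsilon^2/4$. Run (F2) with $\rho=R+1$, treating each query $z$ as follows.

*Step 1.* If $\|z\|>R+1$, answer $z$. Otherwise put $u=proj_{\mathscr D}(z)$. If $\|z-u\|>\delta$, answer $z-u$. If no answer has been given, go to Step 2.

*Step 2.* If $\|u-proj_{\mathscr D}(u-\phi(u))\|\le\varepsilon$, stop and return $u$. Otherwise compute $w=proj_{\mathscr D}(u-\lambda\phi(u))$ and answer $\xi=u-w+\lambda\phi(w)$.

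If the method ends without returning a point, report that $S_d(\phi,\mathscr D)$ is empty.

The main task is to justify the radius $R$. Call a quantity *moderate* if its absolute value is at most $2^{\tau\kappa(2nd)^{O(1)}}$, with an absolute implied constant. The letter $C$ denotes moderate constants. A rational vector, matrix or polynomial is *short* if it has moderate numerators over a moderate common denominator. A subspace is short if it has a short basis.

Substituting a short affine map into $\phi$ gives a short polynomial. By Cramer's rule, shortness is also preserved by solving linear systems, forming orthogonal complements and projections, and passing between inequalities and generators of a polyhedron. Each such operation multiplies bit lengths by at most $(2nd)^{O(1)}$. Outside the iterations in the next proof, these operations are nested only a bounded number of times.

**Conclusion 8.** *Assume (t1)–(t3) and $\phi\not\equiv0$. Let $V_0$ be defined by some, possibly none, of the equations $\langle a_i,x\rangle=0$. There are odd lines parallel to $V_0$, with short integer base points and directions, whose leading vectors $h_j$ make*
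$$W=V_0\cap\bigcap_jh_j^\perp$$
*a flat subspace. It is short and contains every vector flat in $V_0$. Moreover, $proj_W\phi=gT$, where $T$ is short and affine and $g\ge0$ is a nonzero integer polynomial of degree at most $d$.*

*Proof.* Choose $\Gamma\ge2$, with $\log\Gamma\le\tau(2nd)^{O(1)}$, that bounds the norms of all coefficients of $t\mapsto\phi(y+tu)$ for $y\in[0,d]^n$ and $\|u\|\le1$. By (F1), $\Delta(V_0)\le(\sqrt n\,2^\tau)^n$.

*The general case.* If $V_j$ is not flat, let $u_j$ be a shortest vector of $V_j\cap\mathbb Z^n$ that is not flat in $V_j$. By Lemma 4(ii) and the grid principle, some odd line $y_j+tu_j$ with $y_j\in\{0,\dots,d\}^n$ has a leading vector $h_j\notin V_j^\perp$. Put $V_{j+1}=V_j\cap h_j^\perp$. The process ends at a flat subspace $W=V_k$, with $k\le n$.

By Lemma 4(i), every vector flat in $V_j$ survives all later steps and lies in $W$. Thus $\|u_j\|$ is at most the successive minimum of index $\dim W+1$ of $V_j\cap\mathbb Z^n$. All successive minima are at least one, and $\dim V_j-\dim W=k-j$. Hence (F1) gives
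$$\|u_j\|^{k-j}\le n^{n/2}\Delta(V_j),\qquad\Delta(V_{j+1})\le\Gamma\|u_j\|^d\Delta(V_j).$$
For $\eta_j=\log\big(n^{n/2}\Gamma^n\Delta(V_j)\big)$, these inequalities imply
$$\eta_{j+1}\le\Big(1+\frac d{k-j}\Big)\eta_j.$$
Consequently
$$\log\|u_j\|\le\eta_j\le\eta_0\prod_{i=1}^k\Big(1+\frac di\Big)\le\binom{n+d}{d}\eta_0,$$
as required.

*Monotone maps and gradients.* To remove the binomial factor, we use a different chain. If $V_j$ is not flat, put $M_j=\deg_{V_j}\phi$, and let $H_j(y,u)$ be the coefficient of $t^{M_j}$ in $\phi(y+tu)$. The flat vectors lie in a proper subspace of $V_j$. By Lemma 4(ii), applied to a generic vector, $M_j$ is odd and
$$V_{j+1}=\{v\in V_j:\langle H_j(y,u),v\rangle=0\ \text{ for all }y\in\mathbb R^n,\ u\in V_j\}$$
is a proper subspace. It is rational. If $V_{j+1}$ is not flat, the same lemma shows that $M_{j+1}<M_j$. So $M_j\ge3$ at every step except possibly the last.

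Suppose $M_j\ge3$. Fix $y$ and put $\Theta=proj_{V_j}H_j(y,\cdot)$ on $V_j$. This is a limit of rescaled pullbacks of $\phi$, so it is monotone if $\phi$ is. If $\phi$ is a gradient, then $\Theta=\nabla Q$ for a quasiconvex form $Q$ of even degree $M_j+1$. Then $Q\ge Q(0)=0$, and $Q^{1/(M_j+1)}$ is the gauge of the convex set $\{Q\le1\}$. Thus $Q$ is convex and $\Theta$ is again monotone.

Monotonicity has two consequences. First, if $\langle\Theta(u),u\rangle=0$, then for all $v\in V_j$ and $t\in\mathbb R$,
$$0\le\langle\Theta(tu)-\Theta(v),tu-v\rangle=-t^{M_j}\langle\Theta(u),v\rangle-t\langle\Theta(v),u\rangle+\langle\Theta(v),v\rangle.$$
This forces $\langle\Theta(v),u\rangle=0$. Second, for $v\in V_{j+1}$ we have $\langle\Theta(u+v)-\Theta(u'),u-u'\rangle\ge0$ for all $u'\in V_j$. Letting $u'\to u$ from every direction gives $\Theta(u+v)=\Theta(u)$.

Now take an integer vector $u\in V_j\setminus V_{j+1}$, and let $\bar u$ be its projection along $V_{j+1}$. By the first consequence, $\langle H_j(y,u),u\rangle$ is a nonzero integer polynomial in $y$. By the second, for some $y\in\{0,\dots,d\}^n$,
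$$1\le|\langle H_j(y,u),u\rangle|=|\langle H_j(y,\bar u),\bar u\rangle|\le\Gamma\|\bar u\|^{M_j+1}.$$
So the projected lattice has no nonzero vector shorter than $1/\Gamma$. By (F1),
$$\Delta(V_{j+1})\le(\Gamma\sqrt n)^{\dim V_j-\dim V_{j+1}}\Delta(V_j).$$
Every nonfinal $V_j$ therefore satisfies $\Delta(V_j)\le(\Gamma\sqrt n)^n\Delta(V_0)$. By (F1), it has an integer basis that is short with $\kappa=1$. The values of $H_j$ on a grid, formed with this basis, span the same space as all its values. They supply the required lines.

*The factorization.* In both cases $W$ is short, and it contains the vectors flat in $V_0$ by Lemma 4(i). If $W\subset L$, take $g=1$ and $T=0$. Otherwise apply Lemma 4(iii) and scale $g$ to be a primitive integer polynomial.

For a short integer basis $b_i$ of $W$, we have $\phi_{b_i}=g\langle T,b_i\rangle$, so $\langle T,b_i\rangle$ has integer coefficients. Any term of an affine polynomial is its leading term for suitable generic real weights on the variables. Each nonzero coefficient of $\langle T,b_i\rangle$ therefore divides a nonzero coefficient of $\phi_{b_i}$. Hence $T$ is short. ∎

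**Conclusion 9.** *Under (t1)–(t3), $\operatorname{dist}(x^*,L)$ is moderate for every $x^*\in Z$.*

*Proof.* We may assume that $\phi\not\equiv0$ and $x^*\perp L$. Put $\sigma=(1+\|x^*\|)^{1/2}$ and apply Conclusion 8 with $V_0=\mathbb R^n$.

Consider one of the odd lines $y+tu$, with degree $M$ and leading vector $h$. Insert $t=\pm\sigma$ in $\langle\phi(y+tu),x^*\rangle\le\langle\phi(y+tu),y+tu\rangle$. Since $M$ is odd,
$$\sigma^M|\langle h,x^*\rangle|\le C\sigma^{M-1}\|x^*\|+C\sigma^{M+1}\le2C\sigma^{M+1}.$$
The leading vectors are short and span $W^\perp$. Thus
$$\|proj_{W^\perp}x^*\|\le C\sigma.\tag{7}$$

If $T$ had no zero, some $v\in W$ would satisfy $\langle T,v\rangle\equiv1$. Then $\phi_v=g$, contrary to (5). So $T(y)=A(y-y_0)$ with $A$ and $y_0$ short. For every $y$,
$$g(y)\langle y-y_0,A^{\mathsf T}x^*\rangle=\langle\phi(y),proj_Wx^*\rangle\le\langle\phi(y),y-proj_{W^\perp}x^*\rangle.\tag{8}$$
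Choose $y$ with $g(y)\ne0$ so that each coordinate of $y-y_0$ has absolute value in $\{1,\dots,d+1\}$ and agrees in sign with the corresponding coordinate of $A^{\mathsf T}x^*$. This is possible by the grid principle. Since $y$ is short and $g$ has integer coefficients, $g(y)\ge1/C$. Now (7) and (8) give $\|A^{\mathsf T}x^*\|\le C\sigma$.

The subspace $L$ is short, being the orthogonal complement of the coefficient vectors of $\phi$. Also $W\cap\ker A^{\mathsf T}\subset L$. Hence the short linear map $x\mapsto(proj_{W^\perp}x,\,A^{\mathsf T}x,\,proj_Lx)$ is injective. Cramer's rule yields $\sigma^2-1=\|x^*\|\le C\sigma$, so $\sigma$ is moderate. ∎

We can now prove the main theorem.

**Theorem 10.** *There is an absolute constant $c$ such that, under (t1)–(t3), a nonempty $S_d(\phi,\mathscr D)$ contains a point of norm at most the number $R$ in (3).*

*Proof.* Pull the problem back to the affine hull of $\mathscr D$. This preserves (t1), monotonicity and the gradient property. It multiplies $\tau$ by at most $(2nd)^{O(1)}$ and does not increase $\kappa$. So we may assume that $\mathscr D$ has interior points. We may also assume $\phi\not\equiv0$, since otherwise any short point of $\mathscr D$ will do.

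The lineality space of the closed convex set $S_d(\phi,\mathscr D)$ is the short subspace $K=\{v\in L:\langle a_i,v\rangle=0\text{ for all }i\}$. Let $x^*$ be an extreme point of $S_d(\phi,\mathscr D)\cap K^\perp$. We claim that there is a short subspace $L'$ such that

- $\operatorname{dist}(x^*,L')$ is moderate;
- $x^*+v\in S_d(\phi,\mathscr D)$ for all sufficiently small $v\in L'$ with $x^*+v\in\mathscr D$.

If $x^*\in Z$, take $L'=L$ and use Conclusion 9.

Suppose $x^*\notin Z$. By Theorem 5, $x^*\in S(G,\mathscr D)$. Therefore
$$G(x^*)=\sum_{i\in I}\lambda_ia_i,\qquad\lambda_i>0,\tag{9}$$
for a set $I$ of active constraints with linearly independent normals. Parametrize $E=\{x:\langle a_i,x\rangle=\beta_i,\ i\in I\}$ as $x_0+Bz$ by Cramer's rule. Choose $w\in\{0,\dots,d\}^n$ with $\phi(x_0+w)\ne0$, and then change its sign if necessary so that $\langle G(x^*),w\rangle\ge0$.

The polynomial $(x,s)\mapsto\phi(x+sw)$ is nonzero on $E\times\mathbb R$. Let $s^k\psi(x)$ be its lowest nonzero term in $s$, and put $\Phi(z)=B^{\mathsf T}\psi(x_0+Bz)$. As a limit of rescaled pullbacks, $\Phi$ is quasimonotone. It is monotone or a gradient if $\phi$ is. After clearing denominators, its coefficients have length at most $\tau(2nd)^{O(1)}$.

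For $x\in E$ and $s>0$, we have $\langle G(x^*),x+sw-x^*\rangle\ge0$. Hence $\langle\phi(x+sw),x+sw-x^*\rangle\ge0$. Dividing by $s^k$ and letting $s\downarrow0$ gives
$$\langle\psi(x),x-x^*\rangle\ge0,\quad\forall x\in E.\tag{10}$$
Let $L'=\{Bz:\langle\Phi,z\rangle\equiv0\}$. This subspace is short. By (10) and Conclusion 9 applied to $\Phi$, the distance from $x^*$ to $L'$ is moderate.

Let $x'=x^*+v$ with $v\in L'$ small. Then $x'\notin Z$, and (10) holds with $x'$ in place of $x^*$. On $E\setminus Z$ we have $\psi=\|\psi\|G$, and $\psi\ne0$ on a dense subset of $E$. So $\langle G(x),x-x'\rangle\ge0$ for $x\in E$ near $x'$. By continuity, $G(x')$ is orthogonal to $E-x'$. It therefore has an expansion (9), whose coefficients remain positive when $v$ is small. If $x'\in\mathscr D$, then $x'\in S(G,\mathscr D)=S_d(\phi,\mathscr D)$. This proves the claim.

Let $J$ be the set of all constraints active at $x^*$. The linear map
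$$x\mapsto\big(proj_{(L')^\perp}x,\ proj_Kx,\ (\langle a_j,x\rangle)_{j\in J}\big)$$
is injective. Indeed, a small nonzero $v$ in its kernel would put both $x^*\pm v$ in $S_d(\phi,\mathscr D)\cap K^\perp$, contrary to extremality. The map is short and its entries at $x^*$ are moderate. Cramer's rule, applied to $n$ independent rows, shows that $\|x^*\|$ is moderate. ∎

Next we characterize solvability. Define the closed convex cone
$$\mathscr C=\{v\in\operatorname{rec}\mathscr D:\phi_v\le0\text{ on }\mathscr D\}.$$
Suppose that $\mathscr D$ has interior points and $\phi\not\equiv0$. Then the condition $\phi_v\le0$ on $\mathscr D$ is equivalent to $\langle G,v\rangle\le0$ on $\mathscr D$. By Lemma 6, each $v\in\mathscr C\setminus L$ is signed, with $\ell_v\le0$ on $\mathscr D$.

**Conclusion 11.** *Assume (t1) and (t2), with $\phi\not\equiv0$ and $\mathscr D$ having interior points. Let $v_0$ lie in the relative interior of $\mathscr C$. Then $S_d(\phi,\mathscr D)$ is empty if and only if $v_0\notin L$ and $\ell_{v_0}<0$ on $\mathscr D$.*

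*Proof.* Suppose $v_0\notin L$ and $x\in S_d(\phi,\mathscr D)$. For $u=v_0$ and $y\in\mathscr D$, the polynomial (4) is nonnegative for $t\ge0$. Taking $y$ generic gives $\ell_{v_0}(x)\ge0$. This proves the "if" part.

For the converse, put $\mathscr D'=\mathscr D$ if $v_0\in L$, and $\mathscr D'=\mathscr D\cap\{\ell_{v_0}=0\}$ otherwise. We assume $\mathscr D'\ne\emptyset$ and construct a solution. By continuity of $G$ off $Z$, we have $\langle G,v_0\rangle=0$ on $\mathscr D'$. Since $v_0$ is relatively interior,
$$\langle G,v\rangle=0\ \text{ on }\mathscr D',\quad\forall v\in\mathscr C.\tag{11}$$

We first show that $S(G,\mathscr D')\ne\emptyset$. Suppose otherwise. For large $k$, take $x_k\in S(G,\mathscr D'\cap B(0,k))$. Then $\|x_k\|=k$, and there is $\lambda_k>0$ with
$$\langle G(x_k)+\lambda_kx_k,y-x_k\rangle\ge0,\quad\forall y\in\mathscr D'.$$
Along a subsequence, all $x_k$ lie in the relative interior of one face of $\mathscr D'$, and $x_k/k\to v$. The vector $v\in\operatorname{rec}\mathscr D'$ is parallel to that face. For large $k$, it follows that
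$$\langle G(x_k),v\rangle=-\lambda_k\langle x_k,v\rangle<0.\tag{12}$$
In particular, $v\notin L$. The dual inequalities for $x_k$ give $\langle G,v\rangle\le0$ on $\mathscr D'$. If $v_0\in L$, then $v\in\mathscr C$, and (12) contradicts (11).

If $v_0\notin L$, Lemma 6 shows that $v$ is signed and $\ell_v\le0$ on $\mathscr D'$. Put $V=\operatorname{span}\{v_0,v\}$. The function $\ell_{v_0}$ is constant along $V$, so $v_0$ is flat in $V$. If $v$ has type (c), then $h_v$ is orthogonal to $v$, and also to $v_0$ by Lemma 4(i). In either signed case, Lemma 4(ii) shows that $v$ is flat in $V$.

Thus $proj_V\phi=gT$, and $\langle T,v_0\rangle$ and $\langle T,v\rangle$ are positive multiples of $\ell_{v_0}$ and $\ell_v$. We have $\langle T,v\rangle\le0$ on $\mathscr D\cap\{\langle T,v_0\rangle\ge0\}$. Linear programming duality gives $s\ge0$ with $\langle T,v+sv_0\rangle\le0$ on $\mathscr D$. Hence $v+sv_0\in\mathscr C$, and (12) again contradicts (11).

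So there is $x\in S(G,\mathscr D')$, and we are done if $v_0\in L$. Otherwise put $x_t=x+tv_0$. By (11), $x_t\in S_d(G,\mathscr D')=S(G,\mathscr D')$ for $t\ge0$. By Lemma 6, $G(x_t)\to e=-\nabla\ell_{v_0}/\|\nabla\ell_{v_0}\|$.

The cone of feasible directions of $\mathscr D$ at $x_t$ is the same for all $t>0$. Each of its finitely many generators $z$ satisfies $\langle e,z\rangle\ge0$. If equality holds, then $z$ is feasible for $\mathscr D'$, so $\langle G(x_t),z\rangle\ge0$. Otherwise this inequality holds for large $t$. Therefore $x_t\in S(G,\mathscr D)=S_d(\phi,\mathscr D)$ for large $t$. ∎

**Theorem 12.** *Assume (t1)–(t3), and let $\phi$ be given by all its $n\binom{n+d}{d}$ coefficients. Whether $S_d(\phi,\mathscr D)$ is empty can be decided in deterministic polynomial time.*

*Proof.* Reduce as before to a polyhedron with interior points and a nonzero operator.

We first show that $\mathscr C$ has short generators. For $v\in\mathscr C$, let $V_0$ be defined by those equations $\langle a_i,x\rangle=0$ that $v$ satisfies. If $v\notin L$, the linear part of $\ell_v$ is nonpositive on $\operatorname{rec}\mathscr D$ and vanishes at $v$. It therefore vanishes on $V_0$. In all cases $v$ is flat in $V_0$, so it lies in the subspace $W$ of Conclusion 8. Now
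$$\mathscr C\cap W=\{z\in W\cap\operatorname{rec}\mathscr D:\langle T(x),z\rangle\le0\ \text{ for all }x\in\mathscr D\}.$$
Since $\mathscr D$ is generated by short points and directions, this cone has short inequalities and short generators. There are finitely many choices of $V_0$. So the convex cone $\mathscr C$ is polyhedral with short generators, and hence with short inequalities.

To separate a rational $v$ from $\mathscr C$, first test the inequalities of $\operatorname{rec}\mathscr D$. If they hold and $v\in L$, accept $v$. Otherwise, for $v\in\operatorname{rec}\mathscr D\setminus L$, expand (4) to find its type.

- In type (a), choose $y\in\mathscr D$ with $\langle h_v(y),v\rangle>0$. A root bound gives $t>0$ with $\phi_v(y+tv)>0$. The vector $\phi(y+tv)$ separates $v$ from $\mathscr C$.
- If $v$ is signed, test by linear programming whether $\ell_v\le0$ on $\mathscr D$, and accept if so. Otherwise choose $y\in\mathscr D$ with $\ell_v(y)>0$ and $\phi_v(y)\ne0$. Then $\phi(y)$ separates.

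The points $y$ are found in polynomial time by placing a grid in a small cube obtained by linear programming.

By (F3), we can optimize over $\mathscr C\cap[-1,1]^n$. Repeatedly maximize and minimize a basis of linear forms vanishing on the vectors found so far. This produces a basis of $\operatorname{span}\mathscr C$ inside $\mathscr C$. Its sum $v_0$ is relatively interior, with $v_0=0$ if $\mathscr C=\{0\}$. One more linear program checks the condition in Conclusion 11. ∎

**Theorem 13.** *Assume (t1)–(t3). If $S_d(\phi,\mathscr D)\ne\emptyset$, Algorithm 7 returns a rational $u\in\mathscr D$ with*
$$\|u-proj_{\mathscr D}(u-\phi(u))\|\le\varepsilon.$$
*Its running time is polynomial in the input length, $d$, $\kappa$ and $\log(1/\varepsilon)$. It is thus polynomial when all coefficients of $\phi$ are listed. For monotone maps and gradients, it is also polynomial when only nonzero terms are listed and $d$ is written in unary.*

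*Proof.* The time bound follows from (F2) and (F4). Take $x^*\in S_d(\phi,\mathscr D)$ with $\|x^*\|\le R$, using Theorem 10. By (F2), it suffices to show that every cut retains $B(x^*,\delta)$.

This is clear for the answer $z$. For the answer $z-u$, it follows from $\langle z-u,z-x^*\rangle\ge\|z-u\|^2>\delta\|z-u\|$.

In Step 2 we have $\|u\|\le R+2$, $\|u-w\|\le1/2$ and $\|\xi\|\le1$. The ratio $\|u-proj_{\mathscr D}(u-s\phi(u))\|/s$ is nonincreasing in $s>0$ [18], so $\|u-w\|>\lambda\varepsilon$. As in [4], the projection inequality and (2) give
$$\langle u-w,w-x^*\rangle\ge\lambda\langle\phi(u),w-u\rangle,\qquad\langle\phi(w),u-x^*\rangle\ge\langle\phi(w),u-w\rangle.$$
Hence
$$\langle\xi,u-x^*\rangle\ge\|u-w\|^2-\lambda\langle\phi(u)-\phi(w),u-w\rangle\ge\tfrac12\|u-w\|^2>2\delta.$$
Since $\|z-u\|\le\delta$, this cut retains $B(x^*,\delta)$.

Finally, the projection and Lipschitz inequalities give $\langle\xi,u-w\rangle\ge\frac32\|u-w\|^2$. So the answers are nonzero even when (2) has no solution. ∎

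**Theorem 14.** *Let $f$ be a rational polynomial that is quasiconvex on $\mathbb R^n$, given by its nonzero terms, and let $\mathscr D$ be a nonempty rational polyhedron. In deterministic time polynomial in the input length, $\deg f$ and $\log(1/\varepsilon)$, one can decide whether $f$ is bounded below on $\mathscr D$. If it is, the minimum is attained, and within the same time one can find a rational $u\in\mathscr D$ with $f(u)\le\min_{\mathscr D}f+\varepsilon$.*

*Proof.* Assume that $f$ is nonconstant, has integer coefficients and satisfies $f(0)=0$. Let $\varepsilon\le1$ and $\phi=\nabla f$, so that $\kappa=1$.

A minimizer solves (2) by quasiconvexity. A solution of (2) is a minimizer by integration along segments. Let $\Lambda$ be a computable moderate bound for $|f|$ on $B(0,R)$. By Theorem 10, an attained minimum is attained in this ball and is at least $-\Lambda$.

Suppose $f$ is bounded above on a ray with direction $v$. Then $v$ is a recession direction of all sufficiently high sublevel sets. Each quasiconvex polynomial $t\mapsto f(x+tv)$ is therefore bounded above as $t\to\infty$, and so is nonincreasing. Thus $\phi_v\le0$ everywhere.

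Now suppose the minimum is not attained. The function $f$ is invariant under $L$, so it has an unbounded sublevel set on the polyhedron $proj_{L^\perp}\mathscr D$. This gives $v\in\operatorname{rec}\mathscr D\setminus L$ with $\phi_v\le0$. By Conclusion 8 with $V_0=\mathbb R^n$, such vectors are described, up to scale, by the short linear system
$$v\in W\cap\operatorname{rec}\mathscr D,\qquad\langle T,v\rangle\equiv-1.$$
Choose a short solution $v$ and a short $x_0\in\mathscr D$. The polynomial $f(x_0+tv)$ is not constant, for otherwise the preceding paragraph would apply to $-v$ and give $v\in L$. It is short and nonincreasing, so it falls below $-\Lambda-2$ at a moderate $t$ and tends to $-\infty$.

Both tasks thus reduce to $\varepsilon$-minimizing $f$ on $P=\mathscr D\cap[-R',R']^n$ for a computable moderate $R'\ge R$. The value found is below $-\Lambda$ exactly in the unbounded case.

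Let $\mu\ge1$ be a moderate Lipschitz bound for $f$ on $P+B(0,2)$. Run (F2) with $\rho=nR'+1$ and $\delta=\varepsilon/(4\mu)$. At a query $z$, put $u=proj_P(z)$ and answer $z-u$ if $\|z-u\|>\delta$. Otherwise record $u$ and answer $\nabla f(z')$, where $z'$ is a grid point with $\|z'-z\|\le\delta$ and $\nabla f(z')\ne0$.

Let $x^*$ minimize $f$ on $P$. If a recorded $u$ has $f(u)>f(x^*)+\varepsilon$, then for every $x\in B(x^*,\delta)$,
$$f(x+z'-z)\le f(x^*)+2\mu\delta<f(u)-2\mu\delta\le f(z').$$
Quasiconvexity gives $\langle\nabla f(z'),x-z\rangle\le0$. If no recorded point were $\varepsilon$-optimal, all cuts would retain $B(x^*,\delta)$, contrary to (F2). Return the best recorded point. ∎

**Remark 15.** Two features of Conclusion 1 are essential in Theorem 10. Both examples below use Khachiyan's device of repeated squaring.

First, quasimonotonicity on $\mathscr D$ alone is not enough. Let
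$$\mathcal L(x,y)=x_k+\sum_{i<k}y_i(x_i^2-x_{i+1}),\qquad\mathscr D=\{(x,y):x_1\ge2,\ y\ge0\}.$$
The quadratic map $(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ is monotone on $\mathscr D$. Its dual solutions are the saddle points of $\mathcal L$. They exist by Slater's condition, and all have $x_k=2^{2^{k-1}}$.

Second, $S_d$ cannot be replaced by $S$. The map
$$\phi(x)=\Big((x_1-2)^2+\sum_{i<n}(x_{i+1}-x_i^2)^2\Big)e_1$$
satisfies (t1), but its only zero has $x_n=2^{2^{n-1}}$.

**Remark 16.** The algorithms take (t1) as a promise. It can be checked in polynomial time in degree at most two. In degree one it is monotonicity, by Lemma 3. In degree two it says that $\phi$ is a nonnegative quadratic times a fixed vector, by Lemma 4(iv). In degree three, checking it is NP-hard, since this includes recognizing quasiconvex quartics [8].

## 4. Conclusions

For polynomial operators that are quasimonotone on the whole space, parity of the order separates the zeros that solve the unconstrained dual problem from those that do not. Parity along lines controls the operator at infinity. On a rational polyhedron, with all coefficients of the operator listed, this yields a singly exponential bound on a dual solution and a polynomial-time test for its existence. When one exists, (1) can be solved approximately in polynomial time, without boundedness of the feasible set or finiteness of the zero set.

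Two questions are left open. We do not know whether the factor $\binom{n+d}{d}$ in (3) can be removed for all quasimonotone polynomial maps. Also, Theorem 13 guarantees a small residual, and we have not shown that a point close to $S_d(\phi,\mathscr D)$ can be found within the same time.
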